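# A Short Analysis of Freund's Potential-Function Reduction Algorithms for Solving a Linear Program from an Infeasible "Warm Start"

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund gave two algorithms that solve a standard-form linear program from a point $\hat x$ with $A\hat x=b$ and $\hat x\not\ge0$. Both shift the nonnegativity constraints by a vector $h>0$ times the duality gap. He proved that they need $O(n)$ and $O(\sqrt n)$ iterations, respectively, per constant-factor reduction of the gap, apart from a term that depends on the start. This paper proves both bounds, with their original constants, by a shorter argument. The device is to replace each dual slack $s$ by $s/(1+h^Ts)$.

We use the assumptions of Freund's first algorithm: full row rank, nonempty bounded optimal sets, a known lower bound, $1+c^Th\ne0$, and a bounded dual feasible region on which $h^Ts\le1/(9\sqrt n)$. The $O(\sqrt n)$ bound also involves an interior dual solution whose value is at least the initial lower bound. That solution need not be known, and the original further requirement $h^Ts\le1/(12n)$ is not needed.

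## 1. Introduction

When a linear programming model is revised, the old optimal solution is often nearly optimal for the new model but slightly infeasible. One would like to start an interior-point method from that solution and improve feasibility and optimality together. Methods that combine the two tasks include those of Anstreicher [1, 2], Todd [11], and Freund [3, 5]. Todd [12] surveys potential reduction methods in general.

This paper concerns the method of [3] for the program

$$\text{P:}\qquad \text{minimize } c^Tx\quad\text{s.t.}\quad Ax=b,\ \ x\ge0 .$$

The method keeps a solution $x$ of $Ax=b$ and a lower bound $B$ on the optimal value. For a fixed shift vector $h>0$, it reduces the potential function

$$F(x,B)=q\ln(c^Tx-B)-\sum_{j=1}^n\ln\big(x_j+h_j(c^Tx-B)\big),\qquad q=n+\sqrt n .$$

Each iteration either moves $x$ (a primal step) or raises $B$ (a dual step). Theorem 3.1 of [3] gives the $O(n)$ bound for Algorithm 1. Theorem 4.1 of [3] gives the $O(\sqrt n)$ bound for a variant, Algorithm 2, under stronger assumptions. We know of no proofs of these theorems other than Freund's. All comparisons below refer to the working-paper version of [3].

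The difficulty lies in the dual step, because raising $B$ also tightens the shifted constraints. We handle it with a single identity, which compares the gap with the inner product of the shifted primal slack and the *normalized* dual slack $s/(1+h^Ts)$. This identity gives one lemma on the dual step, used for both algorithms. We also put the normalized slack into the dual barrier. This removes the error term that forces a smaller shift vector in [3], so the shorter proof gives a stronger form of Theorem 4.1.

The algorithms are Freund's. The normalized slack computed at a dual step already occurs in [3] as an intermediate quantity, and equations (17) and (18) there are our identities (3) and (1) for that vector. The primal step estimate is the usual one of Gonzaga [6], Ye [14], and Freund [4]. The primal-dual potential and its lower bound are due to Tanabe [10] and Todd and Ye [13], and we compare the result of a dual step with that lower bound as Ye [14] does. Our contribution is to normalize all dual slacks, including those in the barrier, and to derive the resulting shorter estimates. The only outside results used are linear programming duality, Gordan's theorem, and elementary inequalities.

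Section 2 gives the assumptions and the identity. Sections 3 and 4 treat Algorithms 1 and 2. Section 5 compares the two proofs and the two algorithms. The Appendix records the logarithmic inequalities.

## 2. Notation, Assumptions, and Preliminaries

The matrix $A$ is $m\times n$ with $m\ge1$. We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $Y$ for $\operatorname{diag}(y)$. The dual of P is

$$\text{D:}\qquad \text{maximize } b^T\pi\quad\text{s.t.}\quad A^T\pi+s=c,\ \ s\ge0,$$

and $z^*$ is the common optimal value. The following assumptions, numbered as in [3], hold throughout.

- **A1:** $A$ has rank $m$.
- **A2:** P and D have nonempty, bounded optimal sets.
- **A3:** A point $\hat x$ with $A\hat x=b$ is given. It need not be nonnegative.
- **A4:** A number $\hat B\le z^*$ is given.
- **A5:** D has a bounded feasible set.
- **A6:** $h>0$, and $h^Ts\le1/(9\sqrt n)$ for every dual feasible $(\pi,s)$.
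- **A7:** $1+c^Th\ne0$.

Gordan's theorem [9, Section 7.8] states that for any matrix $C$, exactly one of the following holds: $C^T\lambda>0$ for some $\lambda$, or $Cr=0$ for some nonzero $r\ge0$.

**Proposition 2.1.** If $A^T\lambda+u=\theta c$ and $u>0$, then $\theta>0$. Every dual feasible $s$ is nonzero, and some dual feasible $s$ is strictly positive. Also $n\ge2$.

*Proof:* By A5, no $\lambda$ has $A^T\lambda>0$. Hence $Ar=0$ for some nonzero $r\ge0$, and so $n>m\ge1$. By A2, every such $r$ has $c^Tr>0$. The equation $A^T\lambda+u=\theta c$ implies $u^Tr=\theta\,c^Tr$, which gives the first two claims. Since no such $r$ has $c^Tr=0$, Gordan's theorem for $A$ with the row $c^T$ appended yields a vector $u=\theta c-A^T\lambda>0$. Then $u/\theta$ is a strictly positive dual slack. ∎

For a pair $(x,B)$ we always write

$$\Delta=c^Tx-B,\qquad y=x+\Delta h,$$

so that $F=q\ln\Delta-\sum_j\ln y_j$. The pair is *admissible* if $Ax=b$, $y>0$, and $B\le z^*$. An admissible pair with $\Delta\le\varepsilon$ satisfies $c^Tx\le z^*+\varepsilon$ and $x>-\varepsilon h$. Thus $\Delta$ controls both optimality and feasibility.

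The *normalized slack* of a dual feasible solution $(\pi,s)$ is

$$t(s)=\frac{s}{1+h^Ts}.$$

**Proposition 2.2.** If $Ax=b$ and $(\pi,s)$ is dual feasible, then for every $B$,

$$b^T\pi-B=(1+h^Ts)\big(\Delta-y^Tt(s)\big). \tag{1}$$

In particular, every admissible pair has $\Delta>0$.

*Proof:* The right side equals $\Delta+\Delta h^Ts-y^Ts=\Delta-x^Ts$, and $x^Ts=c^Tx-b^T\pi$. For an admissible pair, take $(\pi,s)$ optimal. Then (1) gives $\Delta\ge y^Tt(s)$, which is positive because $s\ne0$. ∎

## 3. Potential Function Reduction Algorithm 1

Let $M=I+hc^T$, which is invertible by A7. With $B$ fixed, a change $v$ in $x$ changes $y$ by $Mv$. Freund's algorithm uses a tolerance $\varepsilon>0$ and a threshold $\gamma$, which we take in $(0,\tfrac12]$. Primes denote values after a step, and the superscript $0$ denotes initial values.

**Step 0 (Initialization).** Start from

$$x^0=\hat x,\qquad B^0=\min\Big\{\hat B,\ c^T\hat x+\min_j\frac{\hat x_j-1}{h_j}\Big\}.$$

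This pair is admissible, since $y^0\ge e$.

**Step 1 (Stopping Test).** If $\Delta\le\varepsilon$, stop.

**Step 2 (Direction).** Put $\bar A=AM^{-1}Y$. Compute $d$ and $\lambda$ from the orthogonal decomposition

$$\frac q\Delta\cdot\frac{Yc}{1+c^Th}-e=d+\frac q\Delta\bar A^T\lambda,\qquad \bar Ad=0, \tag{2}$$

and put $u=(\Delta/q)\,Y^{-1}(e+d)$. Take Step 3 if $\|d\|\ge\gamma$, and Step 4 otherwise.

**Step 3 (Primal Step).** Replace $x$ by

$$x'=x-\alpha M^{-1}Yd/\|d\|,\qquad \alpha=1-1/\sqrt{1+2\gamma},$$

and return to Step 1. A line search may substitute any step length that gives an admissible pair with no larger value of $F$.

**Step 4 (Dual Step).** Put $(\pi',s')=(\lambda,u)/(1-h^Tu)$. Replace $B$ by $B'=b^T\pi'$ and return to Step 1.

(Formula (6) of [3] omits the factor $Y$ in Step 3. The direction analyzed there is the one above.) An iteration means one primal or dual step, and a nonpositive iteration bound means that no step is taken.

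The two steps have the following effects.

**Lemma 3.1 (Primal Improvement).** A primal step preserves admissibility and lowers $F$ by at least $(1+\gamma)\alpha+\ln(1-\alpha)$, where $\alpha=1-1/\sqrt{1+2\gamma}$. This amount exceeds $1/12$ for $\gamma=0.5$, and exceeds $1/25$ for $\gamma=0.33$.

**Lemma 3.2 (Dual Improvement).** Let $p=\dfrac{1+\gamma}{9(1-\gamma)}\le\dfrac13$. At a dual step:

(i) $(\pi',s')$ is well defined and dual feasible, $s'>0$, and $t(s')=u$;

(ii) $\Delta'\le\dfrac\Delta q\,(n+e^Td)\le\Delta\Big(1-\dfrac{(1-\gamma)\sqrt n}q\Big)$, so that $B'>B$;

(iii) $(x,B')$ is admissible, and $\sum_j\ln y_j'\ge\sum_j\ln y_j+\ln(1-p)$.

Let $S$ be the set of points $x$ such that, for some $B\ge B^0$, the pair $(x,B)$ is admissible and $F(x,B)\le F^0=F(x^0,B^0)$. As in [3], define

$$\rho=\sup_{x\in S}\sum_j\ln\big(x_j+h_j(c^Tx-B^0)\big),\qquad \delta=\rho-\sum_j\ln y_j^0 .$$

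**Theorem 3.1.** Under A1–A7, $\delta$ is finite, and Algorithm 1 with $\gamma=0.5$ stops with $c^Tx-B\le\varepsilon$ after at most

$$\Big\lceil12(n+\sqrt n)\ln\frac{c^Tx^0-B^0}{\varepsilon}+12\delta\Big\rceil$$

iterations.

*Proof:* By Lemma 3.2(ii) and (iii), a dual step changes $F$ by at most $-\sqrt n/2+\ln(3/2)<-1/12$. Together with Lemma 3.1, this gives $F^0-F\ge i/12$ after $i$ iterations. Then $x\in S$ and $B\ge B^0$, so $\sum_j\ln y_j\le\rho$ and

$$q\ln\Delta\le F+\rho=q\ln\Delta^0+\delta-(F^0-F).$$

Hence $\Delta\le\varepsilon$ once $i$ reaches the stated bound.

To see that $\delta$ is finite, fix a dual feasible $(\pi,s)$ with $s>0$, and let $t=t(s)$ and $\kappa=z^*-b^T\pi\ge0$. By (1), every admissible pair has $y_jt_j\le y^Tt\le\Delta+\kappa$. Therefore

$$F\ge q\ln\Delta-n\ln(\Delta+\kappa)+\sum_j\ln t_j .$$

Since $q>n$, the condition $F\le F^0$ bounds $\Delta$, and with it $y$ and $x=y-\Delta h$. So $S$ is bounded and $\rho$ is finite. ∎

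Both lemmas use one equation. Add $e$ to both sides of (2) and multiply by $(\Delta/q)M^TY^{-1}$. Since $M^Tc=(1+c^Th)c$, the result is

$$c=A^T\lambda+M^Tu,\qquad\text{that is,}\qquad A^T\lambda+u=(1-h^Tu)\,c . \tag{3}$$

### Analysis of the Primal Step

*Proof of Lemma 3.1:* Let $w=\alpha d/\|d\|$ and $v=M^{-1}Yw$, so that $x'=x-v$. Then $Av=\bar Aw=0$ and $y'=Y(e-w)>0$, so the new pair is admissible. By (3),

$$\Delta-\Delta'=c^Tv=u^TMv=\frac\Delta q(e+d)^Tw .$$

Using Proposition A.1 of the Appendix, and then $d^Tw=\alpha\|d\|\ge\alpha\gamma$, we obtain

$$F'-F\le-(e+d)^Tw-\sum_j\ln(1-w_j)\le-\alpha\gamma-\alpha-\ln(1-\alpha).$$

The guaranteed decrease is $0.0927\ldots$ for $\gamma=0.5$ and $0.0443\ldots$ for $\gamma=0.33$. ∎

### Analysis of the Dual Step

*Proof of Lemma 3.2:* (i) Since $\|d\|<1$, we have $u>0$. By (3) and Proposition 2.1, $1-h^Tu>0$. Dividing (3) by this number shows that $(\pi',s')$ is dual feasible with $s'>0$. Also $1+h^Ts'=1/(1-h^Tu)$, so $t(s')=u$.

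(ii) Let $\beta=B'-B$ and $\tau=\sqrt n-e^Td$. As $|e^Td|\le\gamma\sqrt n$, we have $(1-\gamma)\sqrt n\le\tau\le(1+\gamma)\sqrt n$. Substituting $y^Tu=(\Delta/q)(n+e^Td)$ in (1) gives

$$\beta=(1+h^Ts')\,\frac{\tau\Delta}q\ \ge\ \frac{\tau\Delta}q . \tag{4}$$

Since $\Delta'=\Delta-\beta$ and $q-\tau=n+e^Td$, this proves (ii).

(iii) By (i) and (4), $y_js_j'=(\beta/\tau)(1+d_j)$. Hence, by A6,

$$\sum_j\frac{\beta h_j}{y_j}=\tau\sum_j\frac{h_js_j'}{1+d_j}\le\frac{(1+\gamma)\sqrt n}{1-\gamma}\,h^Ts'\le p .$$

Now $y_j'=y_j(1-\beta h_j/y_j)$. So $y'>0$, and Proposition A.2 gives the inequality in (iii). Finally, $B'\le z^*$ by weak duality. ∎

## 4. Potential Function Reduction Algorithm 2

Algorithm 2 consists of Steps 1–4 with $\gamma=0.33$. In [3] it starts from an admissible pair $(\hat x,b^T\hat\pi)$, where $(\hat\pi,\hat s)$ is a known dual feasible solution with $\hat s>0$. Its progress is measured there by

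$$H(x,s,B)=F(x,B)-\sum_j\ln s_j .$$

A primal line search on $H$ is the same as one on $F$.

We allow any admissible starting pair, and we measure progress with the normalized slack:

$$\Phi(x,s,B)=F(x,B)-\sum_j\ln\big(n\,t_j(s)\big)=q\ln\Delta-\sum_j\ln\big(n\,y_jt_j(s)\big).$$

Suppose that $(x,B)$ is admissible and that $(\pi,s)$ is dual feasible with $s>0$ and $b^T\pi\ge B$. Then $y^Tt(s)\le\Delta$ by (1). The arithmetic-geometric mean inequality gives $\prod_j\big(n\,y_jt_j(s)\big)\le\Delta^n$, that is,

$$\Phi(x,s,B)\ge\sqrt n\,\ln\Delta . \tag{5}$$

For $\gamma=0.33$, a dual step takes $\Phi$ below this lower bound for its previous value.

**Lemma 4.1 (Dual Improvement).** At a dual step, with $p$ as in Lemma 3.2,

$$\Phi(x,s',B')\le\sqrt n\,\ln\Delta-\ln\big(2(1-\gamma)(1-p)\big).$$

**Theorem 4.1.** Assume A1–A7. Let $(x^0,B^0)$ be admissible, and let $(\pi^0,s^0)$ be any dual feasible solution with $s^0>0$ and $b^T\pi^0\ge B^0$. Then Algorithm 2, started from $(x^0,B^0)$, stops with $c^Tx-B\le\varepsilon$ after at most

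$$\Big\lceil25\sqrt n\,\ln\frac1\varepsilon+25H(x^0,s^0,B^0)\Big\rceil$$

iterations.

Theorem 4.1 of [3] is the special case in which $B^0=b^T\pi^0$ and A6 is strengthened to $h^Ts\le1/(12n)$. In that case $c^Tx-B=x^Ts$ for the current dual solution at every iteration.

*Proof of Lemma 4.1:* Put $\nu=n\Delta/q$. By Lemma 3.2(i) and (ii),

$$n\,y_jt_j(s')=\nu(1+d_j),\qquad \Delta'\le\nu\,(1+e^Td/n).$$

Apply Lemma 3.2(iii), then Proposition A.1 with $q/n=1+1/\sqrt n$, and then $e^Td\le\gamma\sqrt n$:

$$
\begin{aligned}
\Phi(x,s',B')&\le\sqrt n\ln\nu+\frac qn\,e^Td-\sum_j\ln(1+d_j)-\ln(1-p)\\
&\le\sqrt n\ln\nu+\frac{e^Td}{\sqrt n}-\gamma-\ln(1-\gamma)-\ln(1-p)\\
&\le\sqrt n\ln\nu-\ln\big((1-\gamma)(1-p)\big).
\end{aligned}
$$

The lemma follows because $(\Delta/\nu)^{\sqrt n}=(1+1/\sqrt n)^{\sqrt n}\ge2$, by Bernoulli's inequality. ∎

*Proof of Theorem 4.1:* Let $(\pi,s)$ be the latest dual solution from Step 4, or $(\pi^0,s^0)$ if there is none yet. Then $b^T\pi\ge B$, so (5) holds at every iteration.

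A primal step lowers $\Phi$ exactly as much as it lowers $F$, hence by more than $1/25$. For $\gamma=0.33$ we have $2(1-\gamma)(1-p)=47/45$. By (5) and Lemma 4.1, a dual step therefore lowers $\Phi$ by at least $\ln(47/45)\ge2/47>1/25$.

Write $H^0=H(x^0,s^0,B^0)$. Since $1+h^Ts^0<2\le n$,

$$\Phi^0=H^0+n\ln\frac{1+h^Ts^0}{n}\le H^0 .$$

After $i$ iterations, (5) thus gives $\sqrt n\ln\Delta\le H^0-i/25$. Hence $\Delta\le\varepsilon$ once $i$ reaches the stated bound. ∎

## 5. Remarks

**Comparison with the Original Proofs.** Equation (3) takes the place of the transformed program PG of [3] and its equivalence with the original one (Proposition 3.2 there). The proof of Lemma 3.2 replaces Propositions 3.4–3.8. In it, the size of the bound update is read off from (1), and the loss in the barrier needs no second-order estimate.

The main difference is in Section 4. When $B=b^T\pi$, the ordinary slack satisfies $y^Ts=(1+h^Ts)\Delta$. An analysis of $H$ must therefore convert between $y^Ts$ and the gap, and [3] pays up to $n\ln(1+h^Ts)$ for this at every dual step. That cost is the reason for assuming $h^Ts\le1/(12n)$. The normalized slack satisfies $y^Tt(s)=\Delta$ exactly, so there is nothing to convert. The single inequality (5) then serves both for the dual step and for termination.

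**Role of the Initial Dual Solution.** Steps 1–4 never use $(\pi^0,s^0)$, so Theorem 4.1 needs only its existence. It exists whenever $B^0<z^*$: move an optimal dual solution slightly toward the one with $s>0$ given by Proposition 2.1. In that case Algorithm 2 can be started from Step 0 of Algorithm 1, with the same shift vector. The iteration bound can be evaluated in advance if $s^0$ is known. Assumption A6 is still needed in our proof of Lemma 3.2(iii).

**Comparison of the Two Algorithms.** If $(\pi^0,s^0)$ exists as in Theorem 4.1, then Algorithm 1 with $\gamma=0.5$ also has the $O(\sqrt n)$ rate. Suppose that $\Delta>\varepsilon$ after $N_P$ primal steps and $N_D$ dual steps. Each primal step lowers both $F$ and $\Phi$ by at least $1/12$. Each dual step lowers $F$ by at least $\sqrt n/2-\ln(3/2)\ge\sqrt n/5$. By (5) and Lemma 4.1, it raises $\Phi$ by at most $\ln(3/2)<5/12$. The bounds on $\ln\Delta$ in the proofs of the two theorems now give

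$$N_D\le5(\sqrt n+1)\ln\frac{\Delta^0}\varepsilon+\frac{5\delta}{\sqrt n},\qquad N_P\le12\sqrt n\,\ln\frac1\varepsilon+12H^0+5N_D .$$

## Appendix – Two Logarithmic Inequalities

The inequality $\ln(1+a)\le a$ for $a>-1$ has been used without comment. Proposition A.1 is a standard sharpening of an estimate of Karmarkar [7]; see [8]. Proposition A.2 is the Weierstrass product inequality.

**Proposition A.1.** If $\|w\|\le a<1$, then $-\sum_j\ln(1+w_j)\le-e^Tw-a-\ln(1-a)$.

*Proof:* For $k\ge2$ we have $\sum_j|w_j|^k\le a^k$. The power series of the logarithm gives

$$\sum_j\big(w_j-\ln(1+w_j)\big)\le\sum_{k\ge2}\frac{a^k}k=-a-\ln(1-a).\qquad∎$$

**Proposition A.2.** If $a_j\ge0$ and $\sum_ja_j\le p<1$, then $\sum_j\ln(1-a_j)\ge\ln(1-p)$.

*Proof:* Repeated use of $(1-a)(1-a')\ge1-a-a'$ for $a,a'\ge0$ gives $\prod_j(1-a_j)\ge1-\sum_ja_j$. ∎
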